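# THE BERNSTEIN–VON MISES THEOREM FOR THE PROPORTIONAL HAZARD MODEL WITH UNBOUNDED FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

We study the posterior distribution of the regression coefficients in the proportional hazard model when follow-up has no fixed end. The covariates are bounded and the true baseline is continuous. The prior belongs to a class of processes neutral to the right that contains the usual gamma, beta and Dirichlet processes. Let $M$ be the cumulative intensity of the small jumps of the prior, and let $T$ be an observed time. We show that, with probability 1, the Bernstein–von Mises theorem holds if $\mathrm EM(T)^2<\infty$ and the posterior is consistent if $\mathrm EM(T)<\infty$. Both conditions are necessary, provided that a positive fraction of the long survivors have covariates bounded away from zero. Thus gamma and beta process priors with constant precision can be inconsistent in a correctly specified model, whereas the Dirichlet process needs no tail condition. Under further assumptions, including a Pareto tail for $M(T)$, we find the limits that replace the normal approximation.

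**1. Introduction.** Bayesian inference for Cox's model [4] was developed by Kalbfleisch [10] with a gamma process prior on the baseline, and by Hjort [8] with a beta process prior. Its large sample justification is due to Kim [11]. For a class of priors neutral to the right, he proved that the posterior, centered at the partial likelihood estimator, has the same normal limit as the estimator.

That theorem assumes a horizon $\tau<\infty$ at which a positive fraction of the subjects are still under observation and are all censored. A finite time window is also used in the later Bernstein–von Mises theorems known to us. These treat competing risks [5], Gaussian process priors [3], histogram priors [17], data-dependent priors [2] and external information [9]. The restriction appears harmless. The partial likelihood depends on the times only through their ranks, and with bounded covariates its theory needs no horizon [1]; see [16] for the posterior built from the partial likelihood. In the model without covariates [14], the posterior on $[0,\tau]$ ignores whatever happens after $\tau$. A remark in [11] suggests that the regression result, too, extends to $[0,\infty)$.

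In this paper we ask what happens to the posterior of the regression coefficients if the horizon is removed. The answer is governed by the tail of the variable $V=M(T)$. For a gamma or beta process with precision $c$ and prior guess $\Lambda$, this is $V=c\Lambda(T)$. Suppose that a positive fraction of the long survivors have covariates bounded away from zero. Then the almost sure Bernstein–von Mises theorem is equivalent to $\mathrm EV^2<\infty$, and almost sure consistency is equivalent to $\mathrm EV<\infty$. The intermediate moments correspond exactly to intermediate rates. Sufficiency does not need the condition on long survivors.

The failures occur in ordinary settings. Take two groups with the same log-logistic survival distribution, of shape less than 2, and no censoring. Under Kalbfleisch's prior with an exponential prior guess, the posterior probability that the group coded 1 has the lower hazard tends to one. For shape 1 the posterior concentrates at a wrong value, and this value remains random in the limit.

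The classical example of an inconsistent semiparametric posterior is the location problem of Diaconis and Freedman [7]. For priors neutral to the right, the known pathologies come from the form of the small jumps [12, 14] or from a hyperprior on the precision [15]. Here the prior is fixed and satisfies Kim's conditions uniformly in time. A first moment condition like ours appears among the sufficient conditions for consistency of kernel mixture hazards without covariates [6]. We know of no earlier result showing that such conditions are necessary for the regression coefficients under these priors.

The proofs start from Kim's decomposition of the log marginal likelihood into the log partial likelihood, a penalty $\rho_n$ and a remainder. We also borrow his concave majorant for the tails and his treatment of the baseline. With a horizon, $\rho_n$ is of order $\log n$. Without one, its gradient can be as large as $\max_{i\le n}M(T_i)$, because a stretch of time with one subject at risk weighs about as much as a stretch with $n$ subjects at risk. For necessity we must exclude cancellation in this gradient. We do so, without any regularity of the tail of $V$, by finding sample sizes at which one survivor dominates all the others.

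Section 2 describes the prior and the posterior. Section 3 contains the results and examples. The theorems are proved in Section 4, and the lemmas used there are proved in the Appendix.

**2. Neutral to the right priors and their posteriors.** Subject $i$ has a covariate $Z_i\in R^p$, a survival time $X_i$ and a censoring time $C_i$. The data $D_n$ consist of $T_i=\min(X_i,C_i)$, $\delta_i=1\{X_i\le C_i\}$ and $Z_i$ for $i\le n$. The model is
$$\Pr(X_i>t\mid Z_i)=(1-F(t))^{\exp(\beta^TZ_i)}.$$
Let $A$ be the cumulative hazard function of $F$. Under the prior, $\beta$ has a probability density $\pi$. Independently, $A$ is a nondecreasing pure jump process with independent increments, finite mean function and Lévy measure
$$\nu(dt,dx)=\frac{q_t(x)}{x}\,dx\,dM(t),\qquad t\ge0,\ 0<x<1.$$
Here $M$ is absolutely continuous with a positive density, and $M(0)=0$. We also write $M$ for the corresponding measure. The factorization is fixed by requiring $q_t(0+)=1$.

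Define the increasing concave functions
$$\Psi_t(s)=\int_0^1\{1-(1-x)^s\}\frac{q_t(x)}x\,dx,\qquad s\ge 0.$$
Put
$$w_i=e^{\beta^TZ_i},\qquad S_n(t,\beta)=\sum_{j\le n}w_j1\{T_j\ge t\},\qquad S_i=S_n(T_i,\beta),\qquad S_i^+=S_i-w_i.$$
Let $Y_i$ be the number of subjects at risk at $T_i$. By the posterior we always mean the following version, obtained in [13] and restated as Theorem 2.1 of [11].

THEOREM 2.1. *Suppose that the uncensored times are distinct.*

(i) *Given $\beta$ and $D_n$, the process $A$ has independent increments. It is the sum of a process with Lévy measure $(1-x)^{S_n(t,\beta)}\nu(dt,dx)$ and of independent jumps $\Delta A(T_i)$ at the uncensored times, with densities proportional to*
$$\{1-(1-x)^{w_i}\}(1-x)^{S_i^+}q_{T_i}(x)/x.\tag{1}$$

(ii) *The posterior density of $\beta$ is proportional to $e^{h_n(\beta)}\pi(\beta)$, where $h_n=G_n-\rho_n$ and*
$$G_n(\beta)=\sum_{i:\delta_i=1}\log\{\Psi_{T_i}(S_i)-\Psi_{T_i}(S_i^+)\},\qquad \rho_n(\beta)=\int_0^\infty\Psi_t(S_n(t,\beta))\,dM(t).$$

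In [11], $\rho_n$ is written as a sum over subjects, which telescopes to this integral.

**3. Main results.** The observations are i.i.d. copies of $(T,\delta,Z)$, generated by the parameters $(\beta_0,A_0)$. For $k=0,1,2$ let $s^k(t,\beta)=\mathrm E(Z^{\otimes k}e^{\beta^TZ}1\{T\ge t\})$, and define
$$I(\beta)=\mathrm E\Big[\delta\Big\{\frac{s^2}{s^0}-\Big(\frac{s^1}{s^0}\Big)^{\otimes2}\Big\}(T,\beta)\Big],\qquad I_0=I(\beta_0).$$
We assume the following throughout.

(A1) $A_0$ is continuous and finite on $[0,\infty)$, the survival and censoring times are independent given $Z$, and $T<\infty$ with probability 1.

(A2) $|Z|\le m$ with probability 1, for some constant $m$.

(A3) $I_0$ is positive definite.

(A4) $\pi$ is continuous and positive at $\beta_0$.

We also assume throughout that the prior satisfies two conditions, for some constants $K_0,s_0>0$.

(C1) There is a measurable function $\varsigma:[0,\infty)\to(0,1]$ such that $q_t(x)\le K_0(1-x)^{\varsigma(t)-1}$ for all $t,x$, and $M\{t:\varsigma(t)\le s\}\le K_0s$ for $0<s\le s_0$.

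(C2) For some $\alpha\in(1/2,1)$, $|q_t(x)-1|\le K_0x^\alpha$ for all $t$ and all $x\le1/2$.

If the conditions (C1) and (C2) of [11] hold uniformly on $[0,\infty)$, then ours hold with $\varsigma$ constant, and $M(t)$ lies between two positive multiples of the prior mean of $A(t)$. We allow $\varsigma$ to decay in order to include the Dirichlet process.

The next condition is used only where it is mentioned.

(A5) For some $\varepsilon_0>0$ and all large $t$, $\Pr(|Z|\ge\varepsilon_0,\ T>t)\ge\varepsilon_0\Pr(T>t)$.

Let $l_n(\beta)=\sum_{i:\delta_i=1}\log(nw_i/S_i)$ be the log partial likelihood, with maximizer $\hat\beta$. Let $\tilde\beta$ maximize $l_n-\rho_n$ over $|\beta-\hat\beta|\le1$. Write $\phi$ for the $N(0,I_0^{-1})$ density and $f_n$ for the posterior density of $\sqrt n(\beta-\hat\beta)$. Finally, set
$$V=M(T),\qquad V_i=M(T_i),\qquad V_n^*=\max_{i\le n}V_i.$$

As long as $V_n^*$ is small compared with $n$, long survivors move the posterior without changing its shape.

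THEOREM 3.1. *With probability 1, the following holds along every subsequence on which $V_n^*=o(n)$. The posterior density of $\sqrt n(\beta-\tilde\beta)$ converges to $\phi$ in $L_1$, and*
$$\tilde\beta-\hat\beta=-\frac1n\{I_0^{-1}+o(1)\}\nabla\rho_n(\hat\beta)=O(V_n^*/n).\tag{2}$$

Consider the following properties of the posterior $\Pi(\cdot\mid D_n)$:
$$\begin{aligned}&(\mathrm P_r),\ 1\le r<2:&&\Pi(|\beta-\beta_0|>\varepsilon n^{1/r-1}\mid D_n)\to0\quad\text{for every }\varepsilon>0;\\&(\mathrm P_2):&&\|f_n-\phi\|_{L_1}\to0.\end{aligned}$$
Thus $(\mathrm P_1)$ is consistency and $(\mathrm P_2)$ is the Bernstein–von Mises theorem. Our main result characterizes all of them.

THEOREM 3.2. *Let $1\le r\le2$.*

(i) *If $\mathrm EV^r<\infty$, then $(\mathrm P_r)$ holds with probability 1.*

(ii) *If $x^r\Pr(V>x)\to0$ as $x\to\infty$, then $(\mathrm P_r)$ holds in probability.*

(iii) *Under* (A5), *the converses of* (i) *and* (ii) *are true.*

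COROLLARY. *Let $\pi$ be continuous and positive on $R^p$. If $M(\infty)<\infty$, then $(\mathrm P_2)$ holds with probability 1 for every distribution satisfying* (A1)–(A3). *If $M(\infty)=\infty$, there is such a distribution for which the posterior is not even consistent in probability.*

PROOF. In the first case $V$ is bounded. In the second, take $Z$ uniform on $[1,2]^p$, $\beta_0=0$, $A_0=\frac12\log(1+M)$ and no censoring. Then (A5) holds and $\Pr(V>x)=(1+x)^{-1/2}$. □

REMARK. Condition (A5) holds whenever the origin is outside the support of $Z$. If censoring is independent of $(X,Z)$, the law of $Z$ given $T>t$ is the law of $Z$ reweighted by $\exp\{-e^{\beta_0^Tz}A_0(t)\}$. In that case (A5) can fail only if $A_0(\infty)=\infty$, $\beta_0\ne0$, and the origin is a point of lowest risk in the support of $Z$.

Some condition of this kind is needed. The part of $\rho_n$ beyond the last subject with $Z_i\ne0$ does not depend on $\beta$, so the proofs of (i) and (ii) remain valid with $V1\{Z\ne0\}$ in place of $V$. We do not determine the exact criterion when (A5) fails.

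The second moment also decides the joint theorem. Let $\hat A(t)=\sum_{i:\delta_i=1,T_i\le t}1/S_n(T_i,\hat\beta)$, and put
$$U_0(t)=\int_0^t\frac{dA_0(u)}{s^0(u,\beta_0)},\qquad e_0(t)=\int_0^t\frac{s^1(u,\beta_0)}{s^0(u,\beta_0)}\,dA_0(u).$$

THEOREM 3.3. *Let $\Pr(T\ge\tau)>0$. If $\mathrm EV^2<\infty$, then with probability 1*
$$\mathcal L\big(\sqrt n(A-\hat A,\ \beta-\hat\beta)\mid D_n\big)\to\mathcal L\big(W(U_0)-N^Te_0,\ N\big)$$
*weakly on $D[0,\tau]\times R^p$. Here $N$ has density $\phi$ and $W$ is an independent standard Brownian motion. Under* (A5), *this conclusion implies $\mathrm EV^2<\infty$.*

In this theorem $\tau$ only specifies the interval on which $A$ is examined. The data are not censored at $\tau$.

We next describe the posterior when the moment condition fails. Suppose that

(H) $q_t$ does not depend on $t$, so that $\Psi_t=\Psi$. As $x\to\infty$, $\Pr(V>x)\sim(x/\kappa)^{-a}$ for some $\kappa>0$ and $0<a\le2$, and the law of $Z$ given $V>x$ converges weakly to a law $Q$ other than the point mass at 0.

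Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $\xi_1,\xi_2,\ldots$ be i.i.d. with law $Q$, independent of these points. Define
$$R(\beta)=\kappa\sum_{j=1}^\infty(\Gamma_j^{-1/a}-\Gamma_{j+1}^{-1/a})\,\Psi\Big(\sum_{k\le j}e^{\beta^T\xi_k}\Big),\qquad\Theta=-I_0^{-1}\nabla R(\beta_0),$$
and
$$l(\beta)=\mathrm E\Big[\delta\Big\{(\beta-\beta_0)^TZ-\log\frac{s^0(T,\beta)}{s^0(T,\beta_0)}\Big\}\Big].$$
Below, posterior laws are regarded as random probability measures with the weak topology.

THEOREM 3.4. *Assume* (H), *and let $\pi$ be continuous and positive on $R^p$. The law of $\Theta$ has no atoms, and the following statements hold.*

(i) *If $a=2$, then $f_n$ converges in distribution, in $L_1$, to $\phi(\cdot-\Theta)$.*

(ii) *If $1<a<2$, the posterior law of $n^{1-1/a}(\beta-\beta_0)$ converges in distribution to the point mass at $\Theta$. Credible sets of a fixed positive level and of diameter $O_P(n^{-1/2})$ have coverage tending to zero.*

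(iii) *Suppose that $a=1$ and that $s\Psi'(s)$ is nondecreasing, as it is for the gamma process. The posterior law of $\beta$ converges in distribution to the point mass at the unique maximizer $\beta^*$ of $l-R$. The law of $\beta^*$ has no atoms.*

(iv) *If $a<1$, $p=1$ and $Z\ge0$, then $\Pi(\beta<b\mid D_n)\to1$ in probability for every real $b$.*

EXAMPLE 1 (Beta and gamma processes). Let the prior guess $\Lambda$ have a positive density, and let the precision $c(t)$ be bounded away from zero and infinity. For the beta and gamma processes, respectively,
$$q_t(x)=(1-x)^{c(t)-1}\qquad\text{and}\qquad q_t(x)=\frac{x(1-x)^{c(t)-1}}{-\log(1-x)}.$$
In both cases $dM=c\,d\Lambda$, and (C1) and (C2) hold with $\varsigma$ constant. The criterion for the Bernstein–von Mises theorem is $\mathrm E\Lambda(T)^2<\infty$. If the prior guess is a proper distribution, then $M(\infty)=\infty$, and the second half of the Corollary applies.

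EXAMPLE 2 (Dirichlet process). Let the base measure $\omega$ be finite, with a positive density on $[0,\infty)$. The Dirichlet process is the beta process with $c(t)=\omega[t,\infty)$ and $c\,d\Lambda=d\omega$; see [8]. Hence $M=\omega$. Condition (C2) is clear, and (C1) holds with $\varsigma=\min(1,c)$, since $\omega\{c\le s\}\le s$. As $V$ is bounded, $(\mathrm P_2)$ and the joint theorem hold whatever the tail of $T$.

EXAMPLE 3 (A spurious treatment effect). Let $Z$ be 0 or 1 with equal probabilities, let $\beta_0=0$, and let there be no censoring. Suppose that $\Pr(X>t)=1/(1+t^a)$. Use a normal prior for $\beta$ and the gamma process with $\Lambda(t)=t$ and any constant $c>0$, so that $\Psi(s)=\log(1+s/c)$.

For $a>2$ the Bernstein–von Mises theorem holds. For $a\le2$, condition (H) holds with $\kappa=c$. Since $R'>0$ and $l'(0)=0$, we have $\Theta<0$ and $\beta^*<0$. Consequently
$$\Pi(\beta<0\mid D_n)\to1\quad\text{in probability, for every }a<2,$$
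although the distribution of $\hat\beta$ does not depend on $a$. The same happens for exponential lifetimes with rate $a$ and the Gompertz guess $\Lambda(t)=e^t-1$.

For each fixed $t>0$, $\beta$ is a continuous function of the survival probabilities of the two groups at $t$. Thus for $a\le1$ the posterior of this pair is inconsistent, however early $t$ is.

**4. Proofs of the main results.** The letter $K$ denotes a finite positive constant that may change from line to line. It may depend on the model, the prior and a compact set of values of $\beta$, but not on $n$, $t$ or the data. By (A1) the uncensored times are distinct with probability 1. The corresponding $Y_i$ are then distinct elements of $\{1,\dots,n\}$. Define $r_n$ by
$$h_n=l_n-\rho_n+r_n.$$

LEMMA 1. *We have $\nabla l(\beta_0)=0$, and $-\nabla^2l(\beta)=I(\beta)$ is positive definite for all $\beta$. With probability 1, for every compact $B$,*
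$$\sup_B|n^{-1}\nabla^kl_n-\nabla^kl|=O(n^{-1/2}\log^2n),\qquad k=1,2.$$
*In particular, $\hat\beta$ exists for large $n$ and $\hat\beta-\beta_0=O(n^{-1/2}\log^2n)$.*

LEMMA 2. *For $\beta$ in a compact set,*
$$|\nabla r_n|\le Kn^{1-\alpha},\qquad|\nabla\rho_n|+|\nabla^2\rho_n|\le KV_n^*.$$
*Moreover,*
$$\nabla\rho_n(\beta)=\int_0^{\max_iT_i}S_n\Psi_t'(S_n)\,\frac{\nabla S_n}{S_n}\,dM(t),\tag{3}$$
*where $1/K\le S_n\Psi_t'(S_n)\le K$.*

LEMMA 3. *Write $d=|\beta-\beta_0|$. There are constants $\gamma>0$ and $L\ge2$ such that, with probability 1, for all large $n$,*
$$G_n(\beta)-G_n(\beta_0)\le-\gamma nd\qquad\text{whenever }d\ge L.\tag{4}$$
*Also, for all $\beta\in R^p$,*
$$|\rho_n(\beta)-\rho_n(\beta_0)|\le K(1+V_n^*)(1+d).\tag{5}$$

Let $\Omega_0$ be an event of probability 1 on which these conclusions hold. Since $\rho_n\ge0$, (4) shows that on $\Omega_0$ the function $e^{h_n}$ is bounded for large $n$. The posterior is then proper.

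4.1. *Proof of Theorem 3.1.* Fix a point of $\Omega_0$ and a subsequence on which $V_n^*=o(n)$. Let $B=\{|\beta-\beta_0|\le L\}$. By Lemmas 1 and 2, $n^{-1}\nabla^2(l_n-\rho_n)\to-I(\cdot)$ uniformly on $B$, and $n^{-1}\nabla(l_n-\rho_n)(\beta_0)\to0$. So $l_n-\rho_n$ is eventually strongly concave on $B$, with modulus of order $n$. Its maximizer over $B$ tends to $\beta_0$, and therefore equals $\tilde\beta$ for large $n$. Expanding the gradient at $\hat\beta$ gives
$$0=-\nabla\rho_n(\hat\beta)-n\{I_0+o(1)\}(\tilde\beta-\hat\beta),$$
which proves (2).

Put $g_n(u)=h_n(\tilde\beta+u/\sqrt n)-h_n(\tilde\beta)$. Since $\alpha>1/2$, Lemma 2 gives $g_n(u)\to-u^TI_0u/2$ for each $u$. It also gives
$$g_n(u)\le-|u|^2/K+Kn^{1/2-\alpha}|u|\qquad\text{if }\tilde\beta+u/\sqrt n\in B.\tag{6}$$
Let $B_0\subset B$ be a ball around $\beta_0$ on which $\pi$ is bounded. By dominated convergence,
$$e^{g_n(u)}(\pi1_{B_0})(\tilde\beta+u/\sqrt n)\to\pi(\beta_0)e^{-u^TI_0u/2}\quad\text{in }L_1(du).\tag{7}$$

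On $B\setminus B_0$, (6) gives $h_n(\beta)-h_n(\tilde\beta)\le-n/K$ for large $n$. Outside $B$, (4) and (5) give $h_n(\beta)-h_n(\beta_0)\le-\gamma n$ for large $n$, while $h_n(\beta_0)\le h_n(\tilde\beta)+o(n)$ by (6). Since $\pi$ is integrable, the complement of $B_0$ contributes at most $n^{p/2}e^{-n/K}$ to the integral in $u$. Normalizing (7) completes the proof. □

4.2. *Proof of Theorem 3.2.* If $\mathrm EV^r<\infty$, the Borel–Cantelli lemma gives $V_n^*=o(n^{1/r})$ with probability 1. Then $\tilde\beta-\hat\beta=o(n^{1/r-1})$ by (2), and $(\mathrm P_r)$ follows from Theorem 3.1 and Lemma 1. This proves (i).

If $x^r\Pr(V>x)\to0$, a union bound gives $V_n^*=o_P(n^{1/r})$. Every subsequence has a further subsequence on which this holds almost surely. This proves (ii).

We turn to (iii). For $J>1$ and $\lambda>0$, let $E_n=E_n(J,\lambda)$ be the event that some $i\le n$ satisfies
$$|Z_i|\ge\varepsilon_0,\qquad V_i\ge\lambda n^{1/r},\qquad V_j\le V_i/J\quad\text{for all }j\le n,\ j\ne i.$$

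LEMMA 4. *Assume* (A5), *and let $J>1$.*

(a) *If $x^r\Pr(V>x)\not\to0$, then $\limsup_n\Pr(E_n)>0$ for some $\lambda>0$.*

(b) *If $\mathrm EV^r=\infty$, then $\Pr(E_n\text{ infinitely often})>0$ for some $\lambda>0$.*

We claim that there is a $J$ with the following property. For every $\lambda>0$ and every point of $\Omega_0$, $(\mathrm P_r)$ fails along any subsequence on which $E_n$ occurs.

On $E_n$, put $v=Z_i/|Z_i|$. Subject $i$ is alone at risk during an interval of $M$-measure at least $V_i(1-1/J)$, and there $\nabla S_n/S_n=Z_i$. The rest of the range of integration in (3) has measure at most $V_i/J$. Hence, for $|\beta-\beta_0|\le1$,
$$v^T\nabla\rho_n(\beta)\ge V_i\Big\{\frac{\varepsilon_0}K\Big(1-\frac1J\Big)-\frac{Km}J\Big\}.$$
Fix $J$ so that the expression in braces is positive, and put $\eta_n=n^{1/r-1}$. Then $v^T\nabla\rho_n\ge3bn\eta_n$ on this ball, for a constant $b>0$.

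Choose $\theta\in(0,1/4)$ so small that $3\theta m^2\le b$ and that $\pi$ varies by at most a factor of 2 on $\{|\beta-\beta_0|\le4\theta\}$. We have $|\nabla l_n(\beta)|\le m^2n|\beta-\hat\beta|$ and $|\nabla r_n|=o(n\eta_n)$. Thus, for large $n$,
$$v^T\nabla h_n(\beta)\le-bn\eta_n\qquad\text{whenever }|\beta-\hat\beta|\le3\theta\eta_n.$$
Let $B_n$ be the ball of radius $\theta\eta_n$ around $\hat\beta$. Translating it in the direction $-v$, we obtain
$$\Pi(B_n-2\theta\eta_nv\mid D_n)\ge\zeta_n\,e^{2b\theta n\eta_n^2}\,\Pi(B_n\mid D_n).\tag{8}$$
Here $\zeta_n\ge1/2$ accounts for the variation of $\pi$, and $\zeta_n\to1$ if $r>1$.

If $r<2$, then $n\eta_n^2\to\infty$, so $\Pi(B_n\mid D_n)\to0$. By Lemma 1, $B_n$ eventually contains the ball of radius $\theta\eta_n/2$ around $\beta_0$. Thus $(\mathrm P_r)$ fails.

If $r=2$, suppose that the law with density $f_n$ converges, even weakly, to the law with density $\phi$. Pass to a further subsequence on which $v\to v_\infty$. Then (8) yields
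$$\int_{|u+2\theta v_\infty|\le\theta}\phi(u)\,du\ge e^{2b\theta}\int_{|u|\le\theta}\phi(u)\,du.$$
This contradicts Anderson's inequality, by which a centered normal law gives a centered ball at least as much mass as any of its translates. The claim is proved.

The claim and Lemma 4(b) give the converse of (i). For the converse of (ii), suppose that $(\mathrm P_r)$ holds in probability but $x^r\Pr(V>x)\not\to0$. By Lemma 4(a) there is a deterministic subsequence on which $\Pr(E_n)$ is bounded away from zero. Along a further subsequence $(\mathrm P_r)$ holds with probability 1; if $r<2$, use a diagonal argument over rational $\varepsilon$. With positive probability, $E_n$ occurs infinitely often along that subsequence. This contradicts the claim. □

4.3. *Proof of Theorem 3.3.* Necessity was shown in Section 4.2, where only weak convergence was used.

For sufficiency, fix $u\in R^p$ and condition on $\beta=\hat\beta+u/\sqrt n$. The limits below hold on an event of probability 1 that does not depend on $u$, by (A.2) in the Appendix and the Glivenko–Cantelli theorem. Uniformly on $[0,\tau]$, $S_n(t,\beta)$ is of exact order $n$. By (C1), the first component of $A(\tau)$ in Theorem 2.1(i) has mean at most $K_0\int_0^\tau dM/S_n=O(1/n)$. This component is nondecreasing, so it is uniformly negligible after multiplication by $\sqrt n$.

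For $T_i\le\tau$ and $x\le1/2$, the function (1) equals $w_i(1-x)^{S_i-1}\{1+O(x^\alpha)\}$ by (C2). Its integral over $x>1/2$ is exponentially small by (C1). Evaluating beta integrals gives, uniformly in these $i$,
$$\mathrm E\{\Delta A(T_i)^k\mid\beta,D_n\}=k!\,S_i^{-k}\{1+O(n^{-\alpha})\},\qquad k=1,\dots,4.\tag{9}$$

Let $\sum_t$ denote summation over the uncensored $T_i\le t$. Conditionally, the process
$$\sqrt n\,{\textstyle\sum_t}\big[\Delta A(T_i)-\mathrm E\{\Delta A(T_i)\mid\beta,D_n\}\big]$$
has independent centered summands. By (9), its variance converges to the continuous function $U_0(t)$, and the fourth moments of the summands add up to $O(1/n)$. By the functional central limit theorem under Lyapounov's condition, it converges to $W(U_0)$.

Replacing each conditional mean by $1/S_i$ changes the process by $O(n^{1/2-\alpha})$. The mean value theorem gives
$$\sqrt n\,{\textstyle\sum_t}\{1/S_n(T_i,\beta)-1/S_n(T_i,\hat\beta)\}\to-u^Te_0(t)$$
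uniformly on $[0,\tau]$. Hence the conditional law of $\sqrt n(A-\hat A)$ converges to that of $W(U_0)-u^Te_0$ for every $u$. Integrate a bounded continuous test function against $f_n(u)\,du$. Since $f_n\to\phi$ in $L_1$, dominated convergence gives the joint limit. □

4.4. *Proof of Theorem 3.4.* We need the limit of the penalty.

LEMMA 5. *Under* (H), *$n^{-1/a}\rho_n\to R$ in distribution, for locally uniform convergence of the functions and their gradients. For each fixed $b\in R^p$, the law of $\nabla R(b)$ has no atoms.*

In particular, $\Theta$ has no atoms. If $a>1$, then $V_n^*=o_P(n)$, so the conclusions of Theorem 3.1 hold in probability. By (2) and Lemma 5,
$$n^{1-1/a}(\tilde\beta-\hat\beta)\to\Theta\quad\text{in distribution}.$$
This proves (i) and, with Lemma 1, the first part of (ii). Fix $\varepsilon>0$. Except on an event of vanishing probability, a credible set as in (ii) that contains $\beta_0$ lies within distance $\varepsilon n^{1/a-1}$ of $\beta_0$. The upper limit of the coverage is therefore at most $\Pr(|\Theta|\le\varepsilon)$, which tends to zero with $\varepsilon$.

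For (iii), the function $y\mapsto\Psi(e^y)$ is increasing and convex, so $R$ is convex. Also $R\ge0$. Thus $l-R$ is strictly concave and tends to $-\infty$ at infinity, and $\beta^*$ is well defined. The event $\beta^*=b$ implies $\nabla R(b)=\nabla l(b)$, so it has probability zero.

Put $F_n=\{h_n-G_n(\beta_0)\}/n$. By Lemmas 1, 2 and 5, $F_n\to l-R$ in distribution, locally uniformly. By (4), with probability tending to one, $F_n(\beta)\le-\gamma|\beta-\beta_0|$ for $|\beta-\beta_0|\ge L$. Consider any deterministic sequence that obeys this bound and converges locally uniformly to a realization of $l-R$. Its supremum outside a neighborhood of $\beta^*$ is eventually below its infimum over a smaller neighborhood, by a fixed amount. As $\pi$ is positive and integrable, the laws with densities proportional to $e^{nF_n}\pi$ converge to the point mass at $\beta^*$. The extended continuous mapping theorem gives (iii).

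For (iv), $\rho_n$ is nondecreasing and $R$ is strictly increasing. By Lemmas 1–3, for large $n$, $G_n-G_n(\beta_0)$ is at most $Kn$ on the line and at least $-Kn$ on $[b-2,b-1]$. Comparing the posterior masses of $[b,\infty)$ and $[b-2,b-1]$ gives
$$\Pi(\beta\ge b\mid D_n)\le K\exp\{Kn-\rho_n(b)+\rho_n(b-1)\}.$$
This tends to zero in probability, because $1/a>1$ and $n^{-1/a}\{\rho_n(b)-\rho_n(b-1)\}$ converges in distribution to a positive random variable. □

## APPENDIX: PROOFS OF THE LEMMAS

LEMMA A.1. *For all $t\ge0$ and $s>0$,*
$$\Psi_t'(s)\le\frac{K_0}{s+\varsigma(t)}+\frac{K_0}{(s+\varsigma(t))^2}.\tag{A.1}$$
*For each $s_1>0$ there is a $K$ such that, for all $t$ and all $s\ge s_1$,*
$$s\Psi_t'(s)\ge1/K,\qquad|s\Psi_t'(s)-1|+|s^2\Psi_t''(s)+1|\le Ks^{-\alpha}.$$

PROOF. The substitution $x=1-e^{-y}$ gives
$$\Psi_t'(s)=\int_0^\infty e^{-sy}u_t(y)\,dy,\qquad u_t(y)=\frac{y\,q_t(1-e^{-y})}{e^y-1}.$$
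By (C1), $u_t(y)\le K_0(1+y)e^{-\varsigma(t)y}$, which yields (A.1). Combining this bound with (C2), we get $|u_t(y)-1|\le K(y^\alpha+y)$ for all $y>0$. Integration against $se^{-sy}$ and $s^2ye^{-sy}$ gives the two approximations. Finally, $u_t\ge1/2$ on an interval $(0,y_0)$ that does not depend on $t$. Hence $s\Psi_t'(s)\ge(1-e^{-s_1y_0})/2$. □

PROOF OF LEMMA 1. Differentiation gives $\nabla l(\beta)=\mathrm E[\delta\{Z-(s^1/s^0)(T,\beta)\}]$ and $\nabla^2l=-I$. By (A1), for bounded $f$,
$$\mathrm E\{\delta f(T,Z)\}=\int_0^\infty\mathrm E\{f(t,Z)e^{\beta_0^TZ}1\{T\ge t\}\}\,dA_0(t).$$
Therefore $\nabla l(\beta_0)=0$. The matrix $s^2/s^0-(s^1/s^0)^{\otimes2}$ is the covariance matrix of $Z$ under an exponential tilt of its law given $T\ge t$. Its null space does not depend on $\beta$, so (A3) makes every $I(\beta)$ positive definite.

The coordinates of $Z^{\otimes k}e^{\beta^TZ}1\{T\ge t\}$ are bounded and Lipschitz in $\beta\in B$, and the indicators are monotone in $t$. These functions can thus be covered by polynomially many bounded $L_1$ brackets of size $1/n$. Hoeffding's inequality and the Borel–Cantelli lemma give, with probability 1,
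$$\epsilon_n:=\max_{k\le2}\ \sup_{t\ge0,\,\beta\in B}|n^{-1}\nabla^kS_n(t,\beta)-s^k(t,\beta)|=O(n^{-1/2}\log n).\tag{A.2}$$
Since $s^k/s^0$ is bounded and $S_i\ge Y_i/K$,
$$|\nabla^kS_i/S_i-(s^k/s^0)(T_i,\beta)|\le Kn\epsilon_n/Y_i.$$
Replacing the empirical ratios by their limits therefore changes $n^{-1}\nabla^kl_n$ by at most $K\epsilon_n\sum_{j\le n}1/j$. What remains is an average of bounded i.i.d. terms, Lipschitz in $\beta$, with mean $\nabla^kl$. By Hoeffding's inequality on a grid, it is uniformly within $O(n^{-1/2}\log n)$ of its mean. The assertion about $\hat\beta$ follows from the concavity of $l_n$. □

PROOF OF LEMMA 2. On a compact set the $w_i$ are bounded away from zero and infinity. Also $|\nabla S_n|/S_n$ and $|\nabla^2S_n|/S_n$ are bounded. Differentiating under the integral and applying Lemma A.1 gives all the statements about $\rho_n$.

Apart from a constant, an uncensored subject $i$ contributes to $r_n$ the term
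$$\log S_i+\log\int_0^1\Psi_{T_i}'(\sigma_y)\,dy,\qquad\sigma_y=S_i^++yw_i.\tag{A.3}$$
If $Y_i\ge2$, then $\sigma_y$ is of exact order $Y_i$, and $\nabla\sigma_y/\sigma_y=\nabla S_i/S_i+O(1/Y_i)$. By Lemma A.1,
$$\nabla\log\Psi_{T_i}'(\sigma_y)=\frac{\sigma_y\Psi_{T_i}''(\sigma_y)}{\Psi_{T_i}'(\sigma_y)}\,\frac{\nabla\sigma_y}{\sigma_y}=-\frac{\nabla S_i}{S_i}+O(Y_i^{-\alpha}),$$
uniformly in $y$. The gradient of the second term of (A.3) is a weighted average of these vectors. So (A.3) has gradient $O(Y_i^{-\alpha})$.

If $Y_i=1$, then (A.3) equals $\log\Psi_{T_i}(w_i)$. Its gradient has norm at most $m$, since $s\Psi_t'(s)\le\Psi_t(s)$ by concavity. Summing over the distinct values of $Y_i$ gives $|\nabla r_n|\le Kn^{1-\alpha}$. □

PROOF OF LEMMA 3. Put $\sigma=e^{-m(|\beta_0|+d)}$. Every $w_i$ is at least $\sigma$, both at $\beta$ and at $\beta_0$. As in [11], introduce the concave function
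$$l_n^+(\beta)=\sum_{i:\delta_i=1,\,Y_i\ge2}\log(w_i/S_i^+).$$
On compact sets its gradient differs from $\nabla l_n$ by $O(\log n)$. Hence $\{l_n^+-l_n^+(\beta_0)\}/n\to l$ locally uniformly with probability 1. Define $\gamma>0$ by $\max_{d=1}l=-4\gamma$. By concavity, for large $n$,
$$l_n^+(\beta)-l_n^+(\beta_0)\le-3\gamma nd\qquad\text{for }d\ge1.$$

If $Y_i\ge2$, concavity of $\Psi_t$ and (A.1) give
$$\Psi_{T_i}(S_i)-\Psi_{T_i}(S_i^+)\le K_0\frac{w_i}{S_i^+}\Big(1+\frac1{\sigma+\varsigma(T_i)}\Big).$$
At $\beta_0$, the left side is at least $w_i\Psi_{T_i}'(S_i)\ge w_i/(KS_i^+)$. The term with $Y_i=1$, if there is one, changes by at most $md$ between $\beta_0$ and $\beta$. Consequently, for $d\ge1$,
$$G_n(\beta)-G_n(\beta_0)\le-3\gamma nd+Kn+md+\sum_{i\le n}\log\Big(1+\frac1{\sigma+\varsigma(T_i)}\Big).$$
Choose $\eta>0$ with $m\Pr(\varsigma(T)\le\eta)<\gamma$. A summand is at most $K$ if $\varsigma(T_i)>\eta$, and at most $K+md$ otherwise. By the strong law, for large $n$ the sum is at most $Kn+\gamma nd$, simultaneously for all $d$. This proves (4) for a sufficiently large $L$.

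For (5), integrating (A.1) shows that, for $s,s'\ge\sigma$,
$$|\Psi_t(s)-\Psi_t(s')|\le K_0|\log(s/s')|+\frac{K_0}{\sigma+\varsigma(t)}.$$
Take $s=S_n(t,\beta)$ and $s'=S_n(t,\beta_0)$, so that $|\log(s/s')|\le md$, and integrate over $t\le\max_iT_i$. The first term contributes at most $K_0mdV_n^*$. The second contributes at most $K_0V_n^*/s_0$ on $\{\varsigma>s_0\}$. On the remaining set, (C1) gives
$$\int_{\varsigma\le s_0}\frac{dM}{\sigma+\varsigma}=\int_0^\infty\frac{M\{\varsigma\le\min(s,s_0)\}}{(\sigma+s)^2}\,ds\le K_0\{1+\log(1+s_0/\sigma)\}\le K(1+d).$$
This proves (5). □

PROOF OF LEMMA 4. Write $H(x)=\Pr(V>x)$. In both parts $V$ is unbounded. Since $M$ is continuous and strictly increasing, (A5) gives $\Pr(|Z|\ge\varepsilon_0,V>x)\ge\varepsilon_0H(x)$ for large $x$.

(a) We select points just before which the tail has not fallen abruptly, in the manner of Pólya peaks. Choose $\lambda>0$ and $y_k\to\infty$ with $y_k^rH(y_k)\ge2\lambda^r$. Let $f(x)=x^{r+1}H(x)$, and take $x_k\in(0,y_k]$ with $f(x_k)\ge\frac12\sup_{[0,y_k]}f$. Then $f(x_k)\ge\lambda^ry_k$ and $f(x_k/J)\le2f(x_k)$. It follows that
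$$x_k\to\infty,\qquad x_k^rH(x_k)\ge\lambda^r,\qquad H(x_k/J)\le2J^{r+1}H(x_k).$$
Let $n_k=\lceil1/(2H(x_k/J))\rceil$. Then $n_k\to\infty$ and $n_k\le1/H(x_k/J)\le(x_k/\lambda)^r$. Thus $E_{n_k}$ occurs if one subject has $V_i>x_k$ and $|Z_i|\ge\varepsilon_0$, while all the others have $V_j\le x_k/J$. For large $k$,
$$\Pr(E_{n_k})\ge n_k\varepsilon_0H(x_k)\{1-(n_k-1)H(x_k/J)\}\ge\frac{\varepsilon_0}{8J^{r+1}}.$$

(b) By (a) we may assume that $x^rH(x)\to0$. Take $\lambda=1$ and let
$$\mathcal A_n=\{V_n>n^{1/r},\ |Z_n|\ge\varepsilon_0\},\qquad\mathcal B_n=\{V_{n-1}^*\le n^{1/r}/J\}.$$
Then $\mathcal A_n\cap\mathcal B_n\subset E_n$ and $\Pr(\mathcal B_n)\to1$. The $\mathcal A_n$ are independent, and their probabilities have infinite sum because $\mathrm EV^r=\infty$. Also $\mathcal B_n$ is independent of $(\mathcal A_j)_{j\ge n}$. As in the Feller–Chung lemma, decompose according to the last $n\in[k,k']$ at which $\mathcal A_n$ occurs:
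$$\Pr\Big(\bigcup_{n=k}^{k'}(\mathcal A_n\cap\mathcal B_n)\Big)\ge\inf_{n\ge k}\Pr(\mathcal B_n)\,\Pr\Big(\bigcup_{n=k}^{k'}\mathcal A_n\Big).$$
Letting $k'\to\infty$ and then $k\to\infty$ shows that $E_n$ occurs infinitely often with probability 1. □

PROOF OF LEMMA 5. Under (H), $n$ times the law of $(V/(\kappa n^{1/a}),Z)$ converges vaguely on $(0,\infty]\times\{|z|\le m\}$ to $ay^{-a-1}dy\,Q(dz)$. For i.i.d. observations, this implies that the sample point process converges in distribution to the Poisson process with that intensity ([18], Proposition 3.21). The points of the limit are $(\Gamma_j^{-1/a},\xi_j)$.

A change of variables gives
$$n^{-1/a}\rho_n(\beta)=\kappa\int_0^\infty\Psi\Big(\sum_{i\le n}e^{\beta^TZ_i}1\{V_i\ge\kappa n^{1/a}y\}\Big)\,dy,$$
and $R$ is the same functional of the limiting point process. Fix a compact ball $B$ and $\eta>0$. The integral over $y>\eta$, as an element of $C^1(B)$, is continuous at every configuration that has no point with first coordinate $\eta$ or $\infty$. It therefore converges in distribution.

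Since $\Psi$ does not depend on $t$, (A.1) gives $\Psi'(s)\le K/(1+s)$. The integral over $y\le\eta$ thus has gradient of norm at most $K\eta$. We also have $n\Pr(V\ge\kappa n^{1/a}y)\le Ky^{-a}$ for all $n$ and $y$. By Jensen's inequality, the supremum over $B$ of that integral has expectation at most
$$K\int_0^\eta\log(1+Ky^{-a})\,dy.$$
The same bounds hold for $R$, which is therefore finite and continuously differentiable. Letting $\eta\to0$ proves the convergence.

Finally, condition on the marks, and let $j$ be the first index with $\xi_j\ne0$. The terms of $R$ with index less than $j$ do not depend on $\beta$. Given also all $\Gamma_k$ with $k\ne j$, the vector $\nabla R(b)$ is a constant plus $\Gamma_j^{-1/a}$ times a positive multiple of $\xi_j$. Conditionally, $\Gamma_j$ is uniform on $(\Gamma_{j-1},\Gamma_{j+1})$, where $\Gamma_0=0$. Hence $\nabla R(b)$ has no atoms. □
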